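\documentclass[fleqn,usenatbib]{mnras}
\usepackage[T1]{fontenc}
\usepackage{amsmath,bm}

\title[The matching prior from a single rotation]{Deriving the frequentist matching prior for an estimated covariance matrix with a single rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pubyear{2027}

\begin{document}
\maketitle

\begin{abstract}
When a covariance matrix is estimated from simulations, its noise affects both the scatter of best-fit parameters and the width of their posterior. Percival et al. used second-order perturbation theory to find a power-law prior for which the two agree on average. We give a short, exact proof of their result. One rotation, applied to the data and simulations together, shows that the posterior covariance is a fixed multiple of a sum of terms, each distributed as the squared error of the best fit. Matching then amounts to counting the terms. The proof needs no expansion, no partitioned inverse and no theorem on the blocks or moments of a Wishart matrix. For a linear model with $n_\theta$ parameters, the exact matching prior is $|\Sigma|^{-(n_\theta+1)}$, and the published formulae follow with explicit remainders. If there are too few simulations to marginalise over this prior, a modified prior gives the same parameter posterior.
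\end{abstract}

\begin{keywords}
methods: statistical -- methods: data analysis -- cosmology: observations
\end{keywords}

\section{Introduction}

Cosmological parameters are often measured by fitting Gaussian data whose covariance is known only through a finite set of simulations. Two error bars are then available. The Bayesian one is the width of the posterior, and the frequentist one is the scatter of the best fit over repetitions of both the experiment and the simulations. The first depends on the prior given to the true covariance, so one can ask which prior makes them agree.

We use the notation of \citet[][hereafter P22]{P22}. The data ${\bm x}_0$ have dimension $n_d$ and are Gaussian with covariance $\Sigma$. Their mean is modelled as $E{\bm\theta}$, where $E$ is a known $n_d\times n_\theta$ matrix of rank $n_\theta$, and the true parameters are ${\bm\theta}_0$. The estimate $S$ of $\Sigma$ from $n_s>n_d$ simulations is Wishart distributed, meaning that
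\begin{equation}
 (n_s-1)S=ZZ^T\,,
\end{equation}
where the $n_s-1$ columns of $Z$ are $N({\bm 0},\Sigma)$ and independent of each other and of ${\bm x}_0$. The Fisher matrix is $F_\Sigma=E^T\Sigma^{-1}E$, and angle brackets denote expectation. We abbreviate
\begin{equation}
 q=n_d-n_\theta\,,\qquad k=n_s-1-q\,,
\end{equation}
so that $k\ge n_\theta$.

\citet{Hartlap07} drew the attention of astronomers to the bias of $S^{-1}$. \citet{DS13} calculated the extra scatter of the best fit to second order in the noise of $S^{-1}$, and \citet{P14} did the same for the width of a Gaussian posterior. \citet{SH16} marginalised over $\Sigma$ and obtained a t-distribution. P22 connected these approaches. They took a prior uniform in ${\bm\theta}$,
\begin{equation} \label{eq:prior}
 f({\bm\theta},\Sigma)\propto|\Sigma|^{-(m-n_s+n_d+1)/2}\,,
\end{equation}
which gives the posterior
\begin{equation} \label{eq:post}
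 f({\bm\theta}|{\bm x}_0,S)\propto\left[1+\frac{\chi^2}{n_s-1}\right]^{-m/2},
\end{equation}
with $\chi^2=({\bm x}_0-E{\bm\theta})^TS^{-1}({\bm x}_0-E{\bm\theta})$. Let $\hat{\bm\theta}$ be its maximum and $C$ its covariance. The main result of P22 is that, to second order,
\begin{align}
 \langle(\hat{\bm\theta}-{\bm\theta}_0)(\hat{\bm\theta}-{\bm\theta}_0)^T\rangle
   &\simeq(1+Bq)\,F_\Sigma^{-1}\,, \label{eq:P1}\\
 \langle C\rangle&\simeq\frac{n_s-1+Bq}{m-n_\theta-2}\,F_\Sigma^{-1}\,, \label{eq:P2}
\end{align}
so that the two match when $m$ equals
\begin{equation} \label{eq:mP}
 m_{\rm P}=n_\theta+2+\frac{n_s-1+Bq}{1+Bq}\,.
\end{equation}
Here $n_s\ge n_d+5$ and
\begin{equation} \label{eq:B}
 B=\frac{n_s-n_d-2}{(n_s-n_d-1)(n_s-n_d-4)}\,.
\end{equation}
Their derivation expands three products of random inverse matrices and contracts each with the four-index covariance of $S^{-1}$ \citep{Taylor13}. Two of the products require eight pairings each. These second-order expressions remain in use \citep{SP25,HWS26}.

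In statistics, this problem is a case of the growth curve model \citep{PR64,Khatri66}. \citet{Rao67} found the exact scatter of $\hat{\bm\theta}$ by conditioning on the components of the data that carry no signal, and \citet{Geisser65,Geisser70} gave Bayesian analyses. We borrow that conditioning, and the canonical coordinates that go with it \citep{GO70}. The use of random rotations to solve distribution problems is also classical \citep{Wijsman57}. Our contribution is to rotate the data \emph{together with} the simulations, inside the determinant that defines the posterior. This produces $\hat{\bm\theta}$, $C$ and their joint distribution in one step. It shows that Eqs~\ref{eq:P1}--\ref{eq:mP} become exact when $B$ is replaced by
\begin{equation} \label{eq:Bstar}
 B_*=\frac{1}{k-1}=\frac{1}{n_s-n_d+n_\theta-2}\,.
\end{equation}

Section~\ref{sec:post} writes the posterior as a determinant, and Section~\ref{sec:cov} obtains both covariances from it. Section~\ref{sec:match} reads off the matching prior and recovers the formulae of P22. Two examples follow in Section~\ref{sec:test}. The full statement is collected in Section~\ref{sec:summary}, and Section~\ref{sec:conc} compares the proof with earlier ones. The appendices treat convergence, Gaussian posteriors and interval coverage.

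\section{The posterior for a power-law prior} \label{sec:post}

This step is standard \citep{GC63,SH16}. The $n_s$ Gaussian vectors making up ${\bm x}_0$ and $Z$ have a likelihood proportional to $|\Sigma|^{-n_s/2}\exp[-\frac12{\rm Tr}(\Sigma^{-1}Q)]$, where
\begin{equation} \label{eq:Q}
 Q=ZZ^T+({\bm x}_0-E{\bm\theta})({\bm x}_0-E{\bm\theta})^T\,.
\end{equation}
It depends on $Z$ only through $S$. Multiply by Eq.~\ref{eq:prior} and substitute $\Sigma=Q^{1/2}\Omega Q^{1/2}$, which has Jacobian $|Q|^{(n_d+1)/2}$. This gives
\begin{equation} \label{eq:marg}
 \int d\Sigma\,|\Sigma|^{-\frac{m+n_d+1}{2}}e^{-\frac12{\rm Tr}(\Sigma^{-1}Q)}=c_m|Q|^{-m/2}\,,
\end{equation}
where $c_m$ is the value of the integral at $Q=I$. The identity
\begin{equation} \label{eq:det}
 |A+{\bm b}{\bm b}^T|=|A|\,(1+{\bm b}^TA^{-1}{\bm b})\,,
\end{equation}
with $A=ZZ^T$, shows that $|Q|^{-m/2}$ is proportional to Eq.~\ref{eq:post}.

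The constant $c_m$ is finite if and only if $m>n_d-1$, a condition left implicit in P22. Appendix~\ref{app:conv} verifies this, and gives a prior that leads to Eq.~\ref{eq:post} without the condition. From here on we need only Eq.~\ref{eq:post}, with $m>n_\theta+2$ and $k\ge2$.

\section{Model parameter covariances from a single rotation} \label{sec:cov}

\subsection{Choice of coordinates} \label{sec:coords}

An invertible linear map of data space leaves $\chi^2$ unchanged. Under an affine change of parameters, both sides of Eqs~\ref{eq:P1} and~\ref{eq:P2} transform in the same way. We may therefore shift ${\bm\theta}_0$ to zero, whiten the data, rescale the parameters so that $E$ has orthonormal columns, and take these columns as the first axes. Then
\begin{equation}
 {\bm\theta}_0={\bm 0}\,,\quad\Sigma=I\,,\quad
 E=\begin{pmatrix}I\\0\end{pmatrix},\quad F_\Sigma=I\,.
\end{equation}
The $n_d\times n_s$ matrix $({\bm x}_0,Z)$ now has independent standard Gaussian entries. Call its first $n_\theta$ rows $Y$ and its last $q$ rows $R$. With ${\bm e}=(1,0,\ldots,0)^T$, of dimension $n_s$, Eq.~\ref{eq:Q} reads
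\begin{equation}
 Q=XX^T\,,\qquad X=\begin{pmatrix}Y-{\bm\theta}{\bm e}^T\\R\end{pmatrix}.
\end{equation}
If $q=0$, the lower blocks here and below are absent. Statements about ranks hold with probability one.

\subsection{Rotating the data together with the simulations} \label{sec:rot}

The null space of $R$ has dimension $n_s-q=k+1$. Write the orthogonal projection of ${\bm e}$ onto it as $a{\bm v}_0$, with ${\bm v}_0$ a unit vector. The length $a$ is positive, since otherwise ${\bm e}^T$ would be a combination of the rows of $R$, and the rows of $Z$ would be dependent.

Using $R$ alone (by Gram--Schmidt, say), extend ${\bm v}_0$ to an orthonormal basis ${\bm v}_0,\ldots,{\bm v}_k$ of the null space, and then to an $n_s\times n_s$ orthogonal matrix $V$. Put ${\bm g}_i=Y{\bm v}_i$. For each fixed $R$, the matrix $YV$ has independent standard Gaussian entries. Hence \emph{${\bm g}_0,\ldots,{\bm g}_k$ are standard Gaussian vectors, independent of each other and of $a$.}

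Because ${\bm e}^T{\bm v}_0=a$ and ${\bm e}^T{\bm v}_i=0$ for $1\le i\le k$,
\begin{equation} \label{eq:XV}
 XV=\begin{pmatrix}
 {\bm g}_0-a{\bm\theta}&{\bm g}_1&\cdots&{\bm g}_k&*\\
 0&0&\cdots&0&D
 \end{pmatrix},
\end{equation}
where the $q\times q$ block $D$ is invertible and does not involve ${\bm\theta}$. We can remove the block $*$ by subtracting multiples of the lower rows from the upper rows. Neither this nor the rotation changes $|XX^T|$, so
\begin{equation} \label{eq:key}
 |Q|=|D|^2\,\big|W+({\bm g}_0-a{\bm\theta})({\bm g}_0-a{\bm\theta})^T\big|\,,
\end{equation}
where $W=\sum_{i=1}^k{\bm g}_i{\bm g}_i^T$ is invertible since $k\ge n_\theta$.

By Eq.~\ref{eq:det}, the variable ${\bm t}=W^{-1/2}(a{\bm\theta}-{\bm g}_0)$ has posterior density proportional to $(1+{\bm t}^T{\bm t})^{-m/2}$. This t-distribution is centred on its maximum at zero, and has covariance $I/(m-n_\theta-2)$.\footnote{It is the distribution of ${\bm\xi}/\sqrt{s}$, with ${\bm\xi}$ standard Gaussian and $s\sim\chi^2_{m-n_\theta}$ independent, because $\int_0^\infty s^{m/2-1}e^{-s(1+{\bm t}^T{\bm t})/2}ds\propto(1+{\bm t}^T{\bm t})^{-m/2}$. The covariance follows from $\langle1/\chi^2_\nu\rangle=1/(\nu-2)$ for $\nu>2$.} Therefore
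\begin{equation} \label{eq:main}
 \hat{\bm\theta}=\frac{{\bm g}_0}{a}\,,\qquad
 C=\frac{1}{m-n_\theta-2}\sum_{i=1}^k
 \Big(\frac{{\bm g}_i}{a}\Big)\Big(\frac{{\bm g}_i}{a}\Big)^T.
\end{equation}
Each of the $k$ terms in the sum has the same distribution as $\hat{\bm\theta}\hat{\bm\theta}^T$.

\subsection{Averaging over repeated trials} \label{sec:avg}

Taking expectations in Eq.~\ref{eq:main},
\begin{equation} \label{eq:avg}
 \langle\hat{\bm\theta}\hat{\bm\theta}^T\rangle=\langle a^{-2}\rangle I\,,\qquad
 \langle C\rangle=\frac{k}{m-n_\theta-2}\langle\hat{\bm\theta}\hat{\bm\theta}^T\rangle\,.
\end{equation}
It remains to find the common factor $\langle a^{-2}\rangle$. The null space of $R$ is isotropically distributed, so $a$ has the same distribution whichever unit vector is projected onto it. We may thus replace ${\bm e}$ by the direction of an independent standard Gaussian vector. Given $R$, the components of that vector along and across the null space have independent squared lengths $\chi^2_{k+1}$ and $\chi^2_q$. Hence
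\begin{equation} \label{eq:a}
 \langle a^{-2}\rangle=\left\langle1+\frac{\chi^2_q}{\chi^2_{k+1}}\right\rangle
 =1+\frac{q}{k-1}=1+B_*q\,.
\end{equation}
Since $k(1+B_*q)=n_s-1+B_*q$, in the original coordinates we have
\begin{align}
 \langle(\hat{\bm\theta}-{\bm\theta}_0)(\hat{\bm\theta}-{\bm\theta}_0)^T\rangle
   &=(1+B_*q)\,F_\Sigma^{-1}\,, \label{eq:E1}\\
 \langle C\rangle&=\frac{n_s-1+B_*q}{m-n_\theta-2}\,F_\Sigma^{-1}\,. \label{eq:E2}
\end{align}

\section{The matching prior} \label{sec:match}

By Eq.~\ref{eq:avg}, the two covariances agree if and only if $m-n_\theta-2=k$. The matching exponent is therefore
\begin{equation} \label{eq:mstar}
 m_*=n_s-n_d+2n_\theta+1\,,
\end{equation}
which is Eq.~\ref{eq:mP} with $B_*$ in place of $B$. For this value, Eq.~\ref{eq:prior} becomes $|\Sigma|^{-(n_\theta+1)}$. This completes the proof of the exact result.

To recover the published form, let $n_s\ge n_d+5$. Eqs~\ref{eq:B} and~\ref{eq:Bstar} give
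\begin{equation}
 \delta\equiv\frac{1}{B_*}-\frac1B=n_\theta+1+\frac{2}{n_s-n_d-2}<n_\theta+2\,.
\end{equation}
Thus $B-B_*=\delta BB_*$, which is $O(n_s^{-2})$ at fixed $n_d$ and $n_\theta$. The noise in $S^{-1}$ is of order $n_s^{-1/2}$, so a second-order expansion determines terms through $n_s^{-1}$. Eqs~\ref{eq:E1} and~\ref{eq:E2} therefore prove Eqs~\ref{eq:P1} and~\ref{eq:P2} and supply their remainders.

With the published exponent, the ratio of the two covariances is $k/(m_{\rm P}-n_\theta-2)=1+\epsilon$. Substituting Eq.~\ref{eq:mP} and $n_s-1=k+q$,
\begin{equation} \label{eq:eps}
 \epsilon=\frac{q[B(k-1)-1]}{n_s-1+Bq}=\frac{\delta Bq}{n_s-1+Bq}\,.
\end{equation}
This is also $O(n_s^{-2})$. Moreover, $0\le\epsilon<(n_\theta+2)B$, since $q<n_s-1$. The prescription of P22 thus never understates the covariance on average. Its relative error vanishes whenever $n_\theta/(n_s-n_d)\to0$, even if $n_d$ is comparable to $n_s$.

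\section{Two examples} \label{sec:test}

Fitting a common mean to two data points provides a direct check. In the coordinates of Section~\ref{sec:coords}, $Y$ and $R$ are single rows, with entries $y_i$ and $r_i$. Minimising $\chi^2$ gives
\begin{equation}
 \hat\theta=y_0-r_0\,\frac{\sum_{i\ge1}y_ir_i}{\sum_{i\ge1}r_i^2}\,.
\end{equation}
Its variance at fixed $R$ is $1+r_0^2/\sum_{i\ge1}r_i^2=a^{-2}$. The average is $1+1/(n_s-3)$, in agreement with Eq.~\ref{eq:E1}. For $n_s=10$ this is $8/7$, while Eq.~\ref{eq:P1} gives $17/14$.

The cosmic shear example of P22 has $n_s=650$, $n_d=450$ and $n_\theta=4$. For a linear model of this size, $m_*=209$, $m_{\rm P}\approx205.5$ and $\epsilon\approx0.017$. Both exponents are below $n_d-1$. The integral in Eq.~\ref{eq:marg} then diverges, but Eq.~\ref{eq:post} is a proper posterior under the prior of Appendix~\ref{app:conv}.

\section{Summary} \label{sec:summary}

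Consider a Gaussian linear model of full rank, with an independent Wishart estimate of the covariance. Suppose that $n_s>n_d$, $n_s-n_d+n_\theta\ge3$ and $m>n_\theta+2$. For every true ${\bm\theta}_0$ and positive definite $\Sigma$, the following hold.
\begin{enumerate}
\item The prior of Eq.~\ref{eq:prior} gives a proper posterior if and only if $m>n_d-1$, and the marginal posterior is then Eq.~\ref{eq:post}. The prior of Eq.~\ref{eq:prior2} gives Eq.~\ref{eq:post} in all cases.
\item The scatter of the maximum of Eq.~\ref{eq:post} is exactly Eq.~\ref{eq:E1}, and the mean of its covariance is exactly Eq.~\ref{eq:E2}.
\item These are equal if and only if $m=n_s-n_d+2n_\theta+1$.
\item For $n_s\ge n_d+5$, the exponent of P22 makes their ratio $1+\epsilon$, with $\epsilon$ given by Eq.~\ref{eq:eps}.
\end{enumerate}

\section{Conclusions} \label{sec:conc}

The matching prior of P22 follows from Eq.~\ref{eq:key}. That equation turns the fit into one with as many data points as parameters, $q$ fewer simulations, and an independent random scale $1/a$ shared by both error bars. P22 noted that the prior is $|\Sigma|^{-(n_\theta+1)}$ when $n_d=n_\theta$. The reduction preserves $m$ and $n_s-n_d$, and hence the exponent in Eq.~\ref{eq:prior}, which explains why the same power serves for every $n_d$.

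The shortest other route to the exact result that we know uses the classical growth curve theory. In the coordinates of Section~\ref{sec:coords}, one partitions $A=ZZ^T$, inverts it in blocks and completes the square to find $\hat{\bm\theta}$ and $C$. One then needs the distribution of $A_{11}-A_{12}A_{22}^{-1}A_{21}$, its independence from $(A_{12},A_{22})$, and the conditional distribution of $A_{12}$ \citep[theorem 3.2.10]{Muirhead82}. Finally one needs the mean of the inverse Wishart matrix $A_{22}^{-1}$.

Those block results can themselves be proved by conditioning and projecting, applied to the simulations alone \citep{MKB79}. Keeping ${\bm x}_0$ as one more column makes all of these steps unnecessary. The best fit and the posterior covariance are read from columns of the same Gaussian matrix, so they can be matched before either is evaluated. The inverse Wishart mean is replaced by the length $a$ of a projected unit vector, whose square is the real counterpart of the loss factor of \citet{RMB74}. The only inverse moment used is $\langle1/\chi^2_\nu\rangle=1/(\nu-2)$.

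Like the derivation in P22, the proof concerns linear models. Their evidence for non-linear models is numerical, and we do not add to it.

\section*{Data Availability}

This work neither uses nor produces data.

\begin{thebibliography}{99}
\bibitem[\protect\citeauthoryear{Dodelson \& Schneider}{2013}]{DS13} Dodelson S., Schneider M.~D., 2013, Phys. Rev. D, 88, 063537
\bibitem[\protect\citeauthoryear{Geisser}{1965}]{Geisser65} Geisser S., 1965, J. Am. Stat. Assoc., 60, 602
\bibitem[\protect\citeauthoryear{Geisser}{1970}]{Geisser70} Geisser S., 1970, Sankhy\=a A, 32, 53
\bibitem[\protect\citeauthoryear{Geisser \& Cornfield}{1963}]{GC63} Geisser S., Cornfield J., 1963, J. R. Stat. Soc. B, 25, 368
\bibitem[\protect\citeauthoryear{Gleser \& Olkin}{1970}]{GO70} Gleser L.~J., Olkin I., 1970, in Essays in Probability and Statistics. Univ. North Carolina Press, Chapel Hill, p.~267
\bibitem[\protect\citeauthoryear{Hartlap et al.}{2007}]{Hartlap07} Hartlap J., Simon P., Schneider P., 2007, A\&A, 464, 399
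\bibitem[\protect\citeauthoryear{Heavens et al.}{2026}]{HWS26} Heavens A., Whiteway L., Sellentin E., 2026, preprint (arXiv:2604.19463)
\bibitem[\protect\citeauthoryear{Hotelling}{1931}]{Hotelling31} Hotelling H., 1931, Ann. Math. Stat., 2, 360
\bibitem[\protect\citeauthoryear{Khatri}{1966}]{Khatri66} Khatri C.~G., 1966, Ann. Inst. Stat. Math., 18, 75
\bibitem[\protect\citeauthoryear{Mardia et al.}{1979}]{MKB79} Mardia K.~V., Kent J.~T., Bibby J.~M., 1979, Multivariate Analysis. Academic Press, London
\bibitem[\protect\citeauthoryear{Muirhead}{1982}]{Muirhead82} Muirhead R.~J., 1982, Aspects of Multivariate Statistical Theory. Wiley, New York
\bibitem[\protect\citeauthoryear{Percival et al.}{2014}]{P14} Percival W.~J., et al., 2014, MNRAS, 439, 2531
\bibitem[\protect\citeauthoryear{Percival et al.}{2022}]{P22} Percival W.~J., Friedrich O., Sellentin E., Heavens A., 2022, MNRAS, 510, 3207 (arXiv:2108.10402)
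\bibitem[\protect\citeauthoryear{Potthoff \& Roy}{1964}]{PR64} Potthoff R.~F., Roy S.~N., 1964, Biometrika, 51, 313
\bibitem[\protect\citeauthoryear{Rao}{1967}]{Rao67} Rao C.~R., 1967, in Proc. Fifth Berkeley Symp. Math. Stat. Probab., Vol.~1. Univ. California Press, Berkeley, p.~355
\bibitem[\protect\citeauthoryear{Reed et al.}{1974}]{RMB74} Reed I.~S., Mallett J.~D., Brennan L.~E., 1974, IEEE Trans. Aerosp. Electron. Syst., 10, 853
\bibitem[\protect\citeauthoryear{Sellentin \& Heavens}{2016}]{SH16} Sellentin E., Heavens A.~F., 2016, MNRAS, 456, L132
\bibitem[\protect\citeauthoryear{Sugiyama \& Park}{2025}]{SP25} Sugiyama S., Park M., 2025, preprint (arXiv:2508.14021)
\bibitem[\protect\citeauthoryear{Taylor et al.}{2013}]{Taylor13} Taylor A., Joachimi B., Kitching T., 2013, MNRAS, 432, 1928
\bibitem[\protect\citeauthoryear{Wijsman}{1957}]{Wijsman57} Wijsman R.~A., 1957, Ann. Math. Stat., 28, 415
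\end{thebibliography}

\appendix

\section{Convergence of the marginalisation} \label{app:conv}

In the integral defining $c_m$, put $\Omega^{-1}=U^TU$, with $U$ upper triangular and $u_{ii}>0$. The Jacobians for inversion and Cholesky factorisation \citep[section 2.1]{Muirhead82} give $|\Omega|^{-(n_d+1)/2}d\Omega=2^{n_d}\prod_iu_{ii}^{-i}\,dU$. Hence
\begin{equation} \label{eq:cm}
 c_m=2^{n_d}\int dU\,\exp\Big(-\frac12\sum_{i\le j}u_{ij}^2\Big)\prod_{i=1}^{n_d}u_{ii}^{m-i}\,.
\end{equation}
This is finite precisely when every exponent exceeds $-1$, that is, when $m>n_d-1$. For $m=m_*$ the condition is $n_s\ge2q-1$. \citet{HWS26} note the related fact that, with too few simulations, Eq.~\ref{eq:post} cannot be normalised over data space.

To remove the restriction, let the $q$ columns of $N$ be a basis of the null space of $E^T$, and take
\begin{equation} \label{eq:prior2}
 f({\bm\theta},\Sigma)\propto|\Sigma|^{-(m-n_s+n_d+1)/2}\,|N^T\Sigma N|^{-q/2}\,.
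\end{equation}
In data coordinates with $E=(I,0)^T$, the new factor is proportional to $|\Sigma_{22}|^{-q/2}$, where the subscript denotes the lower right $q\times q$ block. Repeat Section~\ref{sec:post} with $\Sigma=L\Omega L^T$, where $Q=LL^T$ and $L$ is upper triangular. The Jacobian is unchanged, and triangularity gives
\begin{equation}
 |\Sigma_{22}|=|Q_{22}|\,|\Omega_{22}|=|Q_{22}|\prod_{i>n_\theta}u_{ii}^{-2}\,.
\end{equation}
The block $Q_{22}$ does not involve ${\bm\theta}$, so the marginal posterior is still proportional to $|Q|^{-m/2}$. In Eq.~\ref{eq:cm}, each exponent with $i>n_\theta$ increases by $q$. All exponents are then at least $m-n_\theta$, and the integral converges.

\section{Approximating the posterior by a Gaussian} \label{app:gauss}

The quantities $a$ and $W$ can be expressed through the fit. Adjoin the row ${\bm e}^T$ to $X$, forming a matrix $\tilde X$. Using this row to clear the first column shows that $|\tilde X\tilde X^T|=|ZZ^T|$. Alternatively, rotate by $V$, so that the row $(a,0,\ldots,0,*)$ is adjoined to Eq.~\ref{eq:XV}. Clearing the starred blocks and then the first column gives $|\tilde X\tilde X^T|=a^2|W||D|^2$. Dividing Eq.~\ref{eq:key} by this determinant,
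\begin{equation}
 1+\frac{\chi^2}{n_s-1}=\frac1{a^2}+({\bm\theta}-\hat{\bm\theta})^TW^{-1}({\bm\theta}-\hat{\bm\theta})\,.
\end{equation}
In particular, $a^{-2}=1+\chi^2_{\min}/(n_s-1)$. By Eq.~\ref{eq:main}, the match at $m_*$ therefore also holds conditionally on $\chi^2_{\min}$.

A Gaussian posterior built from $S'=\lambda S$ has the same maximum $\hat{\bm\theta}$. Its covariance is $\lambda W/(n_s-1)$, with mean $\lambda kI/(n_s-1)$. This equals the scatter of $\hat{\bm\theta}$ when
\begin{equation}
 S'=\frac{(n_s-1)(1+B_*q)}{n_s-n_d+n_\theta-1}\,S\,,
\end{equation}
which is the Gaussian prescription of P22, again with $B_*$ for $B$.

\section{Coverage of credible intervals} \label{app:cover}

The same variables give coverage probabilities. In the coordinates of Section~\ref{sec:coords}, fix ${\bm u}\ne{\bm 0}$ and set
\begin{equation}
 \tau=\frac{a\,{\bm u}^T({\bm\theta}-\hat{\bm\theta})}{({\bm u}^TW{\bm u})^{1/2}}\,,\qquad\nu=m-n_\theta\,.
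\end{equation}
Under the posterior, $\tau$ is the component of ${\bm t}$ along a unit vector, so $\sqrt\nu\,\tau$ is a Student variable $t_\nu$. At the true parameters, $\tau=-{\bm u}^T{\bm g}_0/[\sum_{i=1}^k({\bm u}^T{\bm g}_i)^2]^{1/2}$, so over repeated trials $\sqrt k\,\tau$ is a Student variable $t_k$. The central credible interval for ${\bm u}^T{\bm\theta}$ with posterior probability $P(|t_\nu|\le c)$ thus has coverage
\begin{equation}
 P\big(|t_k|\le c\sqrt{k/\nu}\big)\,.
\end{equation}
We have $\nu=k+2$ for $m_*$, and $\nu=2+k/(1+\epsilon)$ for $m_{\rm P}$. In both cases the coverage approaches the posterior probability as $n_s-n_d\to\infty$ at fixed $n_\theta$, uniformly in $n_d$. For $m=m_*-2$ the two probabilities are equal.

Joint credible ellipsoids are sets on which ${\bm t}^T{\bm t}$ lies below a threshold. Under the posterior, this variable is the ratio of independent variables $\chi^2_{n_\theta}/\chi^2_\nu$. At the truth it equals ${\bm g}_0^TW^{-1}{\bm g}_0$, which is distributed as $\chi^2_{n_\theta}/\chi^2_{k-n_\theta+1}$ \citep{Hotelling31}. The same limit follows, and the two probabilities are now equal for $m=k+1$.

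\end{document}
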